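# Efficient Estimation of Dynamic Discrete Games by Forward Simulation: Determinacy and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize when a dynamic discrete game can be estimated as precisely as by maximum likelihood without enumerating its states. The criterion is determinacy: the linearized equilibrium conditions must have a unique bounded solution when strategies may depend on history. At a determinate equilibrium, a branching form of forward simulation gives an exactly unbiased estimate of the likelihood score. Its variance and expected cost are polynomial in the number of players and independent of the number of states. This yields an efficient estimator whose cost is nearly linear in the sample size and whose first stage need not be consistent. Conversely, take any regular equilibrium that is strictly indeterminate. Adding state variables produces well-conditioned games in which no estimator that examines a vanishing fraction of the states is efficient, even with a $\sqrt N$-consistent first stage. Both kinds of equilibria occur in the standard entry game.

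**Keywords:** dynamic discrete games, forward simulation, determinacy, curse of dimensionality.

**JEL Classification:** C15, C57, C63, C73.

## 1 Introduction

With data from $N$ markets, the maximum likelihood estimator (MLE) of a dynamic discrete game solves
$$\max_{\theta,v}\;Q_N(\theta,v)\qquad\text{s.t.}\quad v=\Phi(\theta,v).$$
Here $\theta$ is the payoff parameter, and the constraint requires the choice-specific values $v$ to form a Markov perfect equilibrium. The vector $v$ has an entry for each player, action and state. In an entry game with $J$ heterogeneous firms, the number of states $|\mathcal X|$ is a multiple of $2^J$.

One family of estimators attains the precision of the MLE by working with this entire vector. It includes minimum distance (Pesendorfer and Schmidt-Dengler, 2008; Bugni and Bunting, 2021) and constrained optimization (Egesdal, Lai and Su, 2015). The $k$-EPL estimator of Dearing and Blevins (2025) reduces each iteration to linear systems and a static logit, and it is efficient at every regular equilibrium. Fukasawa (2024, 2026) avoids forming its Jacobian and extends it to other models. The cost of all these methods is at least proportional to $|\mathcal X|$.

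A second family avoids enumeration, by simulating play forward from estimated conditional choice probabilities (CCPs) or by approximating value functions (Hotz, Miller, Sanders and Smith, 1994; Bajari, Benkard and Levin, 2007; Adusumilli and Eckardt, 2019). These methods apply to very large games. They are generally inefficient, and their $\sqrt N$-consistency depends on the convergence rate of the first stage.

Dearing and Blevins describe a tradeoff between efficiency and computational burden. They identify $|\mathcal X|$ as its main source, and they note that the linear systems of $k$-EPL cannot be solved by Bellman-style iteration. This raises a basic question: can forward simulation be efficient in a game, or must an efficient estimator enumerate the states?

We show that the answer depends on the *determinacy* of the equilibrium. Regularity says that the equilibrium is isolated, to first order, among stationary Markov strategies. Determinacy says the same among history-dependent strategies. An intermediate property, *time-determinacy*, allows dependence on the date only. There are three main results.

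1. At a determinate equilibrium, the exact likelihood score can be simulated without bias at a cost independent of $|\mathcal X|$. The resulting estimator is efficient, and its cost is nearly linear in $N$ and polynomial in $J$ (Theorem 1).
2. At a time-determinate equilibrium, efficiency is still attainable at a cost polynomial in $N$ and independent of $|\mathcal X|$ (Theorem 2).
3. Every regular, strictly indeterminate equilibrium extends to larger games in which efficiency is impossible with $o(|\mathcal X|)$ evaluations of the primitives (Theorem 3).

Apart from a boundary case, these results give a necessary and sufficient condition for efficient estimation to remain cheap as state variables are added to a game (Corollary 1).

The closest algorithmic work concerns single-agent and turn-based zero-sum problems. Grill et al. (2019), Beck et al. (2023) and Meunier, Reisinger and Zhang (2025) approximate values at a cost independent of the state space. They use the Bellman contraction, which general-sum games lack. Kearns, Mansour and Singh (2000) treat general-sum games with a finite horizon, at a cost exponential in that horizon. Daskalakis, Golowich and Zhang (2022) show that finding a stationary equilibrium is hard. In our lower bound the equilibrium is already known up to $O(N^{-1/2})$.

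Several ideas are borrowed. Determinacy comes from Blanchard and Kahn (1980), and its description by matrix products parallels Barthélemy and Marx (2019). The simulator combines the von Neumann–Ulam method (Forsythe and Leibler, 1950), classical particle splitting, branching representations of nonlinear equations (Henry-Labordère et al., 2019) and randomized Taylor series (Blanchet, Chen and Glynn, 2015). Estimation from simulated scores follows Hajivassiliou and McFadden (1998). The lower bound is related to the difficulty of solving linear systems without access to the transpose (Dereziński, Epperly and Meyer, 2026; Halikias, Hochstenbach and Townsend, 2026). One of its steps adapts an argument from the theory of the joint spectral radius (Berger and Wang, 1992).

Section 2 presents the model and defines determinacy. Section 3 develops the estimator, Section 4 gives the converse, and Section 5 concludes. The proofs are collected in the Appendix.

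## 2 Dynamic Discrete Games and Determinacy

There are $J$ players, a finite action set $\mathcal A$, a finite state space $\mathcal X$ and a discount factor $\beta\in[0,1)$. In state $x$ the players simultaneously choose $a=(a^1,\dots,a^J)$. The next state is drawn from a known law $f(\cdot\mid x,a)$.

**Assumption 1.** (Linear Utility and Logit Shocks) Player $j$ receives $u^j(x,a;\theta)=u_0^j(x,a)+h^j(x,a)'\theta$ plus a private shock to the chosen action. The shocks are i.i.d. Type 1 Extreme Value, centered at zero, and do not enter the transitions.

Let $\Lambda$ be the logit map and let $S(w)=\ln\sum_b\exp w(b)$. By Lemma 1 of Dearing and Blevins (2025), Markov perfect equilibria are the solutions of $v=\Phi(\theta,v)$, where
$$\Phi^j(\theta,v)(x,b)=\sum_{a:\,a^j=b}\ \prod_{l\ne j}\Lambda(v^l(x))(a^l)\Big[u^j(x,a;\theta)+\beta\sum_{x'}f(x'\mid x,a)S(v^j(x'))\Big].$$
The CCPs are $P^j(\cdot\mid x)=\Lambda(v^j(x))$. We regard $v(x)$ as a vector of length $d=J|\mathcal A|$. We write $|\cdot|$ for the maximum norm, $|\cdot|_1$ for the sum norm of a row vector, and $\|\cdot\|$ for supremum norms and the operator norms they induce.

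**Example 1.** Entry and Exit (Aguirregabiria and Mira, 2007; Dearing and Blevins, 2025). The state consists of an exogenous market size $s$ and last period's actions $x^1,\dots,x^J\in\{0,1\}$. Profits are
$$u^j=a^j\Big[\theta_{\mathrm{FC},j}+\theta_{\mathrm{RS}}s-\theta_{\mathrm{RN}}\ln\Big(1+\sum_{l\ne j}a^l\Big)-\theta_{\mathrm{EC}}(1-x^j)\Big].$$

Fix an equilibrium, and let $\mathrm E_x$ denote expectation under equilibrium play from $x$. The Jacobian of $\Phi$ has a current part and a future part:
$$(\nabla_v\Phi\,e)(x)=D(x)e(x)+(\mathcal Ee)(x),\qquad(\mathcal Ee)(x)=\mathrm E_x[\Gamma(x,a,x')e(x')].$$
The $d\times d$ matrix $D(x)$ is the derivative through rivals' current CCPs, and
$$[\Gamma(x,a,x')e']^j(b)=\beta\,\frac{1\{a^j=b\}}{P^j(b\mid x)}\sum_{b'}P^j(b'\mid x')\,e'^j(b').$$
In particular, $\|\mathcal E\|=\beta$.

Now let a payoff perturbation $g$ and the response $e$ depend on the public history $\mathbf h=(x_0,a_0,\dots,x_t)$. With $x=x_t$, the linearized equilibrium conditions are
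$$e(\mathbf h)=D(x)e(\mathbf h)+\mathrm E_x[\Gamma(x,a,x')\,e(\mathbf h,a,x')]+g(\mathbf h).\tag{1}$$

**Definition 1.** The equilibrium is *$\kappa$-determinate* if, for every bounded $g$, equation (1) has exactly one bounded solution and $\|e\|\le\kappa\|g\|$. It is *$\kappa$-time-determinate* if this holds among functions of $(t,x_t)$, and *$\kappa$-regular* if it holds among functions of $x_t$. We omit $\kappa$ when some finite value works.

Regularity is invertibility of $I-\nabla_v\Phi$, the condition required by $k$-EPL. To describe the other two properties, define
$$B(x)=(I-D(x))^{-1},\qquad K=B\mathcal E,\qquad W_t=B(x_0)\Gamma_0\cdots B(x_{t-1})\Gamma_{t-1},$$
where $\Gamma_t=\Gamma(x_t,a_t,x_{t+1})$ and $W_0=I$. Let
$$\varrho_0=\lim_t\|K^t\|^{1/t},\qquad\varrho_1=\lim_t\big(\max_x\mathrm E_x\|W_t\|\big)^{1/t}.$$
The limits exist by submultiplicativity, and $\varrho_0\le\varrho_1$. Set both to $\infty$ if some $I-D(x)$ is singular.

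**Lemma 1.** (Determinacy Lemma) Let $\kappa_1=\kappa\max_x\|I-D(x)\|$.

1. A $\kappa$-determinate equilibrium is $\kappa$-time-determinate, and a $\kappa$-time-determinate equilibrium is $\kappa$-regular.
2. Under $\kappa$-time-determinacy, $\|B(x)\|\le\kappa$ and $\|K^t\|\le\kappa_1^2/t$. Under $\kappa$-determinacy, $\sum_{t\ge0}\mathrm E_x|\ell W_t|_1\le\kappa_1|\ell|_1$ for every real row vector $\ell$.
3. The equilibrium is time-determinate if and only if $\varrho_0<1$. It is determinate if and only if $\varrho_1<1$.

We call the equilibrium *strictly indeterminate* if $\varrho_1>1$.

The operator $K$ is the derivative of one step of backward induction, so time-determinacy is linear stability of that procedure. Neither property requires best-response stability. When $\beta=0$, for instance, every regular equilibrium is determinate. If $\beta+\max_x\|D(x)\|<1$, then (1) is a contraction and the equilibrium is determinate. This covers single-agent models, where $D=0$.

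**Proposition 1.** (Both Cases Occur) Consider Example 1.

1. Let $J\ge2$ and $\theta_{\mathrm{RN}},\theta_{\mathrm{EC}}\ge0$. Define $p$ by
$$\ln\frac p{1-p}=\min_{j,s}(\theta_{\mathrm{FC},j}+\theta_{\mathrm{RS}}s)-\theta_{\mathrm{RN}}\ln J-2\theta_{\mathrm{EC}}-1.$$
If $\theta_{\mathrm{RN}}\le p(1-\beta)^2/3$, there is a $2/(1-\beta)$-determinate equilibrium.
2. Let $J=2$. Every open interval in $(0,1)$ contains a $\beta$ for which some parameters with $\theta_{\mathrm{RN}},\theta_{\mathrm{EC}}>0$ give a regular equilibrium with $\varrho_0>1$.

## 3 The Forward-Simulated Likelihood Estimator

**Assumption 2.** (Sampling) The data are $N$ i.i.d. markets, each observed for $T$ periods. They are generated by one regular equilibrium $(\theta^*,v^*)$ with CCPs $P^*$.

Let $v_\theta$ be the branch of equilibria through $v^*$, with CCPs $P_\theta$. Conditional on its initial state, market $i$ has log-likelihood $q_i(\theta)=\sum_{t,j}\ln P_\theta^j(a_{it}^j\mid x_{it})$ and score
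$$s_i(\theta)=\sum_{t,j,b}\nabla_\theta v_\theta^j(x_{it},b)\big[1\{a_{it}^j=b\}-P_\theta^j(b\mid x_{it})\big].\tag{2}$$
Let $\Omega=\mathrm E[s_i(\theta^*)s_i(\theta^*)']$. Our benchmark $\hat\theta_{\mathrm{MLE}}$ maximizes $Q_N(\theta)=N^{-1}\sum_iq_i(\theta)$ near $\theta^*$. It is the estimator available to someone who knows the correct branch and solves the game exactly.

**Assumption 3.** (Bounds) A known number $M\ge2$ bounds $J$, $|\mathcal A|$, $T$, $\dim\theta$, $1/(1-\beta)$, $|\theta^*|$, $\|u_0\|$, $\|h\|$, $1/\min P^*$ and $1/\lambda_{\min}(\Omega)$.

The number of states is unrestricted, and the game may change with $N$.

A *query* at $(x,a)$ returns $u_0(x,a)$, $h(x,a)$ and a draw from $f(\cdot\mid x,a)$. A *pilot* is a first-stage estimate $(\hat\theta_0,\hat P)$, where $\hat P$ can be evaluated at any state. It is *$\delta$-accurate* if $|\hat\theta_0-\theta^*|\le\delta$ and $\|\hat P-P^*\|\le\delta$. The pilot may be computed from the same data. *Cost* counts queries, evaluations of $\hat P$ and elementary operations.

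### 3.1 Simulating the Equilibrium

Simulate play from $x$ under $\hat P$ and stop at date $t$ with probability $(1-\beta)\beta^t$. At that date, record
$$\tilde V^j(x)=\big[u^j(x_t,a_t;\hat\theta_0)-\ln\hat P^j(a_t^j\mid x_t)\big]/(1-\beta).$$
This is ordinary forward simulation. The values it implies are $\hat v^j(x,b)=\mathrm E\tilde V^j(x)+\ln\hat P^j(b\mid x)$. We never compute $\hat v$. We simulate its error, $e_\theta=v_\theta-\hat v$.

A *draw at $x$* consists of $a\sim\hat P(\cdot\mid x)$, $x'\sim f(\cdot\mid x,a)$, and fresh copies of $\tilde V(x)$ and $\tilde V(x')$. Put $\lambda_x^j(e)=\ln\sum_b\hat P^j(b\mid x)\exp e^j(b)$. Each draw defines a function $F(e,e')$ with coordinates
$$F^j(b)=\frac{1\{a^j=b\}}{\hat P^j(b\mid x)}\exp\Big(\sum_{l\ne j}[e^l(a^l)-\lambda_x^l(e)]\Big)\big[u^j(x,a;\theta)+\beta\tilde V^j(x')+\beta\lambda_{x'}^j(e')\big]-\tilde V^j(x)-\ln\hat P^j(b\mid x).$$
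By construction, $\mathrm EF(e(x),e(x'))=\Phi(\theta,\hat v+e)(x)-\hat v(x)$. Therefore
$$e_\theta(x)=\mathrm EF(e_\theta(x),e_\theta(x')).\tag{3}$$
Write the Taylor series of $F$ at zero as
$$F(e,e')=F_0+\tilde De+\tilde\Gamma e'+\sum_{k\ge2}F_k[(e,e'),\dots,(e,e')],$$
where $F_k$ is symmetric and $k$-linear.

The next procedure estimates $\ell e_\theta(x)$ for a row vector with $|\ell|_1=1$. Each occurrence of $\tilde e(x)$ denotes a vector of $d$ new, independent calls, one per coordinate. The tuning parameters are an integer $m$ and a small number $\alpha$.

**Algorithm 1.** (Branching Forward Simulation, $\mathrm{Sim}(\ell,x)$)

- Step 1: Let $\bar D_1$ be the average of $\tilde D$ over $m$ draws at $x$. Set $\tilde B=(I-\bar D_1)^{-1}$ if this inverse exists and has norm at most $2M$. Otherwise set $\tilde B=I$.
- Step 2: Let $\bar F_0$ and $\bar D_2$ be the averages of $F_0$ and $\tilde D$ over $m$ new draws.
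- Step 3: Take one more draw, which supplies $x'$, $\tilde\Gamma$ and the $F_k$. Choose $k\ge1$ with probability $\alpha^k$, and $k=0$ with the remaining probability. Set
$$c=\tilde B\bar F_0+\frac{1\{k=1\}}\alpha\big[I-\tilde B(I-\bar D_2)\big]\tilde e(x)+\frac{1\{k\ge2\}}{\alpha^k}\tilde BF_k\big[(\tilde e(x),\tilde e(x')),\dots,(\tilde e(x),\tilde e(x'))\big].$$
- Step 4: Set $\ell'=\ell\tilde B\tilde\Gamma$ and $w=|\ell'|_1$. Draw $\nu\in\{\lfloor w\rfloor,\lceil w\rceil\}$ with mean $w$. Return $\ell c$ plus the sum of $\nu$ independent calls to $\mathrm{Sim}(\ell'/w,x')$.

Step 4 splits a path when its influence on the answer grows, and may stop it when that influence shrinks. The expected number of paths alive after $t$ periods is approximately $\mathrm E_x|\ell W_t|_1$. By Lemma 1, determinacy is the condition that makes these numbers summable.

We need two more quantities to simulate the score. The CCP $P_\theta^j(b\mid x)$ equals $\hat P^j(b\mid x)\exp(e^j(b)-\lambda_x^j(e))$ at $e=e_\theta(x)$. We estimate it as in Step 3: draw an order $k$, evaluate that Taylor term on $k$ independent copies of $\tilde e(x)$, and divide by the probability of $k$.

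For the derivative, let $\iota_l$ be the $l$th coordinate vector and let $\omega$ be uniform on the complex unit circle. Cauchy's formula gives
$$\partial v_\theta(x)/\partial\theta_l=\mathrm E\big[e_{\theta+\delta\omega\iota_l}(x)/(\delta\omega)\big].\tag{4}$$
We therefore run Algorithm 1 at this complex parameter, divide by $\delta\omega$ and take the real part. Substituting independent estimates of the two factors into (2) gives the *simulated score* $\tilde s_i(\theta)$.

### 3.2 Asymptotic Properties

Let $\Theta_0=\{\theta:|\theta-\hat\theta_0|\le\delta\}$. For a step size $\gamma$, put $\chi=1-\gamma/(2M)$ and $\bar k=\lceil\ln N/\ln(1/\chi)\rceil$.

**Algorithm 2.** (Forward-Simulated Likelihood, or FSL)

- Step 1: For $k=1,\dots,\bar k$, set $n_k=\lceil N\chi^{\bar k-k}\rceil$. Let $\hat\theta_k$ be the Euclidean projection onto $\Theta_0$ of $\hat\theta_{k-1}+\gamma n_k^{-1}\sum_{i\le n_k}\tilde s_i(\hat\theta_{k-1})$.
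- Step 2: At $\hat\theta_{\bar k}$, simulate $R$ scores per market and let $\bar s$ be their overall average. Let $\tilde\Omega$ be the average over markets of the outer product of two further independent simulated scores.
- Step 3: Return $\hat\theta_{\mathrm{FSL}}=\hat\theta_{\bar k}+\tilde\Omega^{-1}\bar s$.

**Theorem 1.** (Determinate Equilibria) There are absolute constants $c_0,c_1$, and tuning parameters depending only on $M$, with the following properties. Suppose Assumptions 1–3 hold, $v^*$ is $M$-determinate, and $\delta=M^{-c_0}$.

1. (Exact Score) Given the data, any $\delta$-accurate pilot and any $\theta\in\Theta_0$, the simulated score has mean exactly $s_i(\theta)$. Its second moment and expected cost are at most $M^{c_1}$.
2. (Cost) With such a pilot, Algorithm 2 has expected cost at most $M^{c_1}NR$.
3. (Equivalence to MLE) Along any sequence of games with $M^{c_1}/N\to0$, if the pilot is $\delta$-accurate with probability approaching one, then
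$$\hat\theta_{\mathrm{FSL}}-\hat\theta_{\mathrm{MLE}}=O_p\big(M^{c_1}[(NR)^{-1/2}+N^{-1}]\big).$$
4. (Efficiency) If in addition $M$ and $\dim\theta$ are fixed and $R\to\infty$, however slowly, then
$$\sqrt N\,\Omega^{1/2}(\hat\theta_{\mathrm{FSL}}-\theta^*)\overset d\to\mathrm N(0,I).$$

Result 1 strengthens the zero Jacobian property of $k$-EPL. That property removes the first-order effect of the pilot. Here the mean of the estimating equation does not depend on the pilot at all. For fixed $M$, a misspecified first stage is therefore admissible, provided its error is below a fixed tolerance.

The cost comparison is sharpest in Example 1. The worst-case bound of Dearing and Blevins for one $k$-EPL iteration is cubic in $J|\mathcal A||\mathcal X|$, so it contains the factor $8^J$. The bound in Result 2 is polynomial in $J$ whenever $M$ is.

### 3.3 Time-Determinate Equilibria

If $\varrho_0<1\le\varrho_1$, the branching process need not have finite expected size. The effects carried by its paths still cancel on average. Stopping the recursion at logarithmic depth gives the next result.

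**Theorem 2.** (Time-Determinate Equilibria) For every $M$ there are $\delta>0$, $c<\infty$ and an estimator with the following properties. Suppose Assumptions 1–3 hold and $v^*$ is $M$-time-determinate. With a $\delta$-accurate pilot, the expected cost is $O(N^c)$, uniformly in $|\mathcal X|$. If the pilot is $\delta$-accurate with probability approaching one, the estimator equals $\hat\theta_{\mathrm{MLE}}+o_p(N^{-1/2})$.

## 4 The Cost of Efficiency under Indeterminacy

To see what goes wrong, let $\pi$ be a permutation and consider the scalar equation $e(y)=2e(\pi y)+g(y)$. It is well conditioned, and its solution is
$$e(y)=-\sum_{l\ge1}2^{-l}g(\pi^{-l}y).$$
The equation looks forward, but its solution depends on the states that *precede* $y$. Forward simulation cannot find those states cheaply. We show that the same obstruction can be built on any strictly indeterminate equilibrium, and that observing lagged states in a panel does not remove it.

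Fix a game with payoffs $u_0$ and a regular equilibrium $v^\circ$ with CCPs $P^\circ$. An *extension* adds a finite state variable $z$, whose next value has any law depending on $(z,x,a,x')$. Payoffs become $u_0^j(x,a)+\theta h^j(x,z,a)$, with $\theta$ scalar and $\|h\|\le1$. The extension is *exogenous* if the law of $z'$ depends only on $z$.

At $\theta=0$, $v^\circ$ remains an equilibrium. We consider data from the branch through it, and we give the estimator the pilot $(0,P^\circ)$.

**Theorem 3.** (Indeterminate Equilibria) Let $v^\circ$ be regular with $\varrho_1>1$. Fix $T\ge1$ and $L>0$. There are constants $M,\Delta$ and, for all large $n$, a family $\mathcal G_n$ of extensions with the following properties. The number of states is proportional to $n$, the initial state is uniform, and $\theta^*\in\{0,\Delta/\sqrt N\}$.

1. (Regularity) For large $N$, Assumption 3 holds and the equilibrium is $M$-regular. The pilot is $O(N^{-1/2})$-accurate, and $\sqrt{N\Omega}(\hat\theta_{\mathrm{MLE}}-\theta^*)\overset d\to\mathrm N(0,1)$.
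2. (Query Bound) Let $N\to\infty$ with $N+Q=o(n)$. Every estimator that makes at most $Q$ queries, with unlimited other computation, satisfies
$$\liminf\ \sup_{\mathcal G_n,\ \theta^*}\ \Pr\big[\sqrt{N\Omega}\,|\hat\theta-\theta^*|>L\big]\ge1/3.\tag{5}$$
3. (Exogenous States) If $\varrho_0>1$, the extensions can be taken to be exogenous.
4. (Known Primitives) Suppose one-way permutations secure against polynomial-size circuits exist. Along $n=4^k$, there is then a single sequence of such games whose primitives have circuits of size polynomial in $k$. If $N\to\infty$ is polynomial in $k$, (5) holds on this sequence for every polynomial-time estimator, even one given those circuits.

Because $L$ is arbitrary, the error can exceed any given number of MLE standard errors.

Call $v^\circ$ *scalable* if, for every $T$ and every $\lambda>0$, some estimator meets two requirements. Its number of queries is bounded by a function of $N$ alone. And $\sqrt{N\Omega}(\hat\theta-\theta^*)\overset d\to\mathrm N(0,1)$ along every sequence of extensions with $\Omega\ge\lambda$ and $\theta^*\to0$. Call $v^\circ$ *exogenously scalable* if this holds for exogenous extensions.

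**Corollary 1.** (Characterization) A regular equilibrium is scalable if $\varrho_1<1$ and is not scalable if $\varrho_1>1$. It is exogenously scalable if $\varrho_0<1$ and is not exogenously scalable if $\varrho_0>1$.

When $\varrho_0<1<\varrho_1$, exogenous payoff shifters are therefore harmless, while state variables that record past play can make efficiency expensive.

## 5 Conclusion

Whether forward simulation can deliver efficiency in a large dynamic game is governed by determinacy. At a determinate equilibrium it reproduces the exact likelihood score, and the number of states drops out of the cost. At a strictly indeterminate equilibrium, added state variables can force any efficient estimator to examine a nonvanishing fraction of the states.

The analysis has several limits. The estimator assumes logit shocks, known transitions and a pilot that is accurate at every state, and the cost of obtaining that pilot is not counted. The constants are conservative, and we have not studied numerical performance. The lower bound concerns worst-case extensions, so particular indeterminate games may have structure that makes them easy. Corollary 1 leaves open the boundary cases $\varrho_1=1$ and $\varrho_0=1$.

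## A Proofs

### A.1 Proof of Lemma 1

*Result 1.* System (1) separates into one system for each initial state. The restriction of a solution to the continuations of $\mathbf h$ solves the system started at the last state of $\mathbf h$. If $g$ depends only on $(t,x_t)$, uniqueness therefore forces $e$ to do so too. If $g$ does not depend on $t$, a time-shifted solution is again a solution, so $e$ does not depend on $t$.

*Result 2.* Let $g$ vanish after date zero. By uniqueness so does $e$, and $(I-D)e=g$ at date zero. Hence $B(x)$ exists and has norm at most $\kappa$.

Next take $g=(I-D)\phi$, where $\|\phi\|\le1$ and $\phi$ vanishes after date $\tau$. Backward recursion gives the bounded solution, and
$$e(x_0)=\sum_{t\le\tau}\mathrm E_{x_0}[W_t\phi(\mathbf h_t)],\qquad|e(x_0)|\le\kappa_1.$$
Under determinacy, choose $\phi(\mathbf h_t)$ to be the sign vector of $\ell W_t$ and let $\tau\to\infty$. This gives the stated sum.

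Under time-determinacy, the same argument with $\phi=\phi(t,x)$ gives $\sum_t|\ell K^t|_1\le\kappa_1$ for each coordinate row $\ell$ of $\mathbb R^{d|\mathcal X|}$. Thus $\|K^t\|\le\kappa_1$ for all $t$, and
$$\tau|\ell K^\tau|_1\le\sum_{t<\tau}|\ell K^t|_1\,\|K^{\tau-t}\|\le\kappa_1^2.$$

*Result 3.* Time-determinacy gives $\|K^\tau\|<1$ for large $\tau$. Under determinacy, the last argument and the Markov property give $\mathrm E_x\|W_\tau\|\le d\kappa_1^2/\tau$. Submultiplicativity proves necessity in both cases.

Conversely, if the relevant radius is below one, the series $\sum_t\mathrm E_x[W_tB(x_t)g]$ over the continuations of a history converges uniformly and solves (1). A bounded homogeneous solution in the relevant class equals $\mathrm E_x[W_te]$ for every $t$, and so it is zero. ∎

### A.2 Proof of Proposition 1

*Result 1.* Put $\eta=1-\beta$. Consider the set of $v$ satisfying three conditions:

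- $\|v\|$ is at most a large constant;
- every entry probability is at least $p$;
- switching one incumbency indicator changes $v^j(x,b)+\theta_{\mathrm{EC}}b(1-x^j)$ by at most $\eta/(J-1)$.

This set is nonempty, convex and compact. We show that $\Phi$ preserves it. The first condition is preserved by discounting. The second is preserved because own incumbency changes $S(v^j)$ by at most $\theta_{\mathrm{EC}}+1$.

For the third, note that $\Phi^j(x,b)+\theta_{\mathrm{EC}}b(1-x^j)$ depends on incumbency only through rivals' entry probabilities. A binomial$(J-2,p)$ variable $Y$ has $\mathrm E[1/(1+Y)]\le1/((J-1)p)$. The derivative in any one rival's probability is therefore bounded in absolute value by
$$\frac{\theta_{\mathrm{RN}}/p+\beta\eta}{J-1}\le\frac{\eta(1-2\eta/3)}{J-1}.$$
Switching $x^l$ changes firm $l$'s probability by at most one and each other probability by at most $\eta/(2(J-1))$. Since $(1-2\eta/3)(1+\eta/2)\le1$, the third condition is preserved.

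Brouwer's theorem gives an equilibrium in the set. The same derivative bound gives $\|D(x)\|\le\eta/2$, so (1) is a contraction with modulus $1-\eta/2$.

*Result 2.* Take one market size and recode actions and states as $\pm1$. Profits become $(1+a^j)(\phi-\gamma a^{-j}+\varepsilon x^j)$, where $\gamma=\theta_{\mathrm{RN}}(\ln2)/4$, $\varepsilon=\theta_{\mathrm{EC}}/4$ and $\phi$ is free. Write the ex-ante value as $V^j=V_0+V_1x^j+V_2x^{-j}+V_3x^jx^{-j}$ and the mean action as $m^j=\tanh q^j$. With $c=\gamma-\beta V_3$ and $g=\beta V_2-\gamma$, equilibrium requires
$$q^j=\phi+\beta V_1+\varepsilon x^j-cm^{-j},\qquad V^j=\phi+\beta V_0+\varepsilon x^j+gm^{-j}+\ln(2\cosh q^j).$$

Choose a small $\mu>0$, put $s=1-\mu^2$, and take $c$ slightly below $1/s$. Set $\varepsilon=\operatorname{artanh}\mu+c\mu$. Let $\omega$ be the positive solution of $\operatorname{artanh}\omega=\varepsilon+c\omega$. By convexity, $c(1-\omega^2)<1$.

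Let $m^j=\mu x^j$ when $x^1=x^2$, and $m^j=\omega x^j$ otherwise. The equilibrium conditions then hold, for a suitable $V_0$, with
$$V_3=\tfrac14\ln\frac{1-\omega^2}{1-\mu^2},\qquad\gamma=c+\beta V_3,\qquad g=\frac{-\gamma}{1-\beta(\mu+\omega)/2},$$
$$V_2=g\,\frac{\mu+\omega}2,\qquad V_1=\varepsilon+g\,\frac{\mu-\omega}2,\qquad\phi=-\beta V_1.$$
For small $\mu$, both $\omega$ and $V_3$ are small, so $\gamma>0$.

The operator $K$ factors through ex-ante values. Its trace is therefore the sum, over $(j,x)$, of the response of today's $V^j(x)$ to tomorrow's $V^j(x)$. At a state with $x^1=x^2$, this perturbation gives
$$dq^j=\frac{\beta x^j(1+\mu)}{4(1-c^2s^2)},\qquad dq^{-j}=-cs\,dq^j,\qquad dV^j=(\mu x^j-gcs^2)\,dq^j+O(1)$$
as $c\uparrow1/s$. The other two states contribute $O(1)$. The terms in $g$ cancel in the sum, leaving
$$\operatorname{tr}K=\frac{\beta\mu(1+\mu)}{1-c^2s^2}+O(1).$$
For any given $\beta>0$ we can thus fix $c$ so that $\varrho_0>1$. With $\mu$ and $c$ fixed, $\det(I-\nabla_v\Phi)$ is analytic in $\beta$ and nonzero at $\beta=0$. An arbitrarily small change in $\beta$ then makes the equilibrium regular and keeps $\varrho_0>1$. ∎

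### A.3 Proof of Theorem 1

Here $C$ denotes a quantity bounded by a fixed power of $M$. In the error and moment bounds, $C$ does not depend on $\delta$. We choose $\alpha$ first, then $\delta=M^{-c_0}$ small enough, and then $m=\lceil\delta^{-2}\rceil$.

#### A.3.1 Preliminary bounds

For complex $|e|\le1/4$, the function $\lambda_x^j$ is holomorphic and $|\lambda_x^j(e)|\le2|e|$. So $F$ is holomorphic and bounded by $C$ for $|e|,|e'|\le1/(4J)$. Cauchy's inequalities and polarization give $\|F_k\|\le C^k$ for $k\ge1$.

In the same way, $\Phi$ is holomorphic and bounded by $C$ on a complex ball of radius $1/C$ around $(\theta^*,v^*)$. By $M$-regularity, the map
$$v\mapsto v-(I-\nabla_v\Phi(\theta^*,v^*))^{-1}(v-\Phi(\theta,v))$$
is a contraction on a ball of radius $1/C$ when $\theta$ is close enough to $\theta^*$. Consequently $v_\theta$ is holomorphic for $|\theta-\theta^*|\le1/C$, with $\|v_\theta-v^*\|\le C|\theta-\theta^*|$.

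An exact pilot gives $\hat v=v^*$. Discounted policy evaluation is $C$-Lipschitz in the pilot, so $\|\hat v-v^*\|\le C\delta$. For complex $|\theta-\theta^*|\le3\delta$, it follows that
$$\|e_\theta\|,\quad|\mathrm EF_0|,\quad\|\mathrm E\tilde D-D(x)\|,\quad\|\tilde\Gamma-\Gamma\|\ \le\ C\delta.$$
The laws of $(a,x')$ under $\hat P$ and $P^*$ are also within $C\delta$ in total variation.

Whether or not $\|\bar D_1-D(x)\|\le1/(2M)$, Step 1 gives $\|\tilde B-B(x)\|\le6M^2\|\bar D_1-D(x)\|$. Draws are bounded by $C$ and $m\ge\delta^{-2}$. Hence each of
$$\tilde B-B(x),\qquad\bar F_0,\qquad I-\tilde B(I-\bar D_2)\tag{6}$$
has root mean square norm at most $C\delta$.

#### A.3.2 Result 1 (Exact Score)

For complex rows $\ell$, define $\Psi(\ell,x)=\sum_{t\ge0}\mathrm E_x|\ell W_t|_1$ at the true equilibrium. This is a norm in $\ell$. Lemma 1, applied to real and imaginary parts, gives $|\ell|_1\le\Psi(\ell,x)\le\bar\Psi|\ell|_1$ with $\bar\Psi\le C$.

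For $|\ell|_1=1$, the Markov property gives $\mathrm E_x\Psi(\ell B(x)\Gamma,x')=\Psi(\ell,x)-1$. Replacing $B$, $\Gamma$ and $P^*$ by their counterparts in the algorithm changes the left side by at most $C\delta$. For small $\delta$, therefore,
$$\mathrm E\big[\nu\,\Psi(\ell'/w,x')\big]=\mathrm E\,\Psi(\ell',x')\le\Psi(\ell,x)-\tfrac12.\tag{7}$$

*Termination.* Set $\alpha=1/(32d\bar\Psi)$. We show by induction on depth that the expected number of calls, down to any fixed depth, is at most $4\Psi(\ell,x)$. Step 3 makes at most $2d\sum_kk\alpha^k\le8d\alpha$ direct calls on average. With their descendants, these contribute at most $32d\alpha\bar\Psi=1$. By (7), Step 4 contributes at most $4\Psi-2$. The current call contributes one, which completes the induction.

The tree of calls is thus almost surely finite, with expected size at most $4\bar\Psi$. Polarization and power series arithmetic evaluate $F_k$ in $C2^k\operatorname{poly}(k)$ operations. Each call therefore has expected cost at most $Cm$, apart from its descendants.

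*Moments.* Truncate the recursion at a fixed depth, and let calls at that depth return the true value $\ell e_\theta(x)$. Suppose all inner calls have second moment at most $\sigma^2$. By (6) and independence,
$$(\mathrm E|c|^2)^{1/2}\le C\delta+C\delta\sigma+\Big(\sum_{k\ge2}\alpha^{-k}(C\sigma)^{2k}\Big)^{1/2}\le C_1(\delta+\sigma^2)\tag{8}$$
whenever $\sigma\le1/C_1$, where $C_1$ is a fixed power of $M$. Take $C_1$ large enough that $\|e_\theta\|\le C_1\delta$.

Let $\bar\nu\le C$ bound $\nu$. Put $\eta=2C_1\delta$ and $A=\eta^2(1+2\bar\nu\bar\Psi)^2$. We claim that the output $Y$ of a call satisfies
$$\mathrm E|Y|\le2\eta\,\Psi(\ell,x),\qquad\mathrm E|Y|^2\le2A\,\Psi(\ell,x).\tag{9}$$
This holds at the truncation depth. Suppose it holds for inner calls. Then we may take $\sigma^2=2A\bar\Psi\le C\delta^2$, so (8) gives $\mathrm E|c|^2\le\eta^2$ for small $\delta$. By (7),
$$\mathrm E|Y|\le\eta+2\eta(\Psi-\tfrac12)=2\eta\Psi.$$
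The $\nu$ outputs $Y_i$ in Step 4 are conditionally independent. Split the second moment of $|\ell c|+\sum_i|Y_i|$ into its squared conditional mean and its conditional variance. This gives
$$\mathrm E|Y|^2\le\mathrm E\big(|\ell c|+2\eta\bar\nu\bar\Psi\big)^2+2A\,\mathrm E[\nu\Psi(\ell'/w,x')]\le A+2A(\Psi-\tfrac12)=2A\Psi,$$
which proves (9).

*Unbiasedness.* Suppose the inner calls are unbiased. The Taylor terms are multilinear in independent arguments, and (8) justifies summing their expectations. Since $\tilde B$ is independent of the draws in Steps 2 and 3,
$$\mathrm EY=\ell e_\theta(x)+\ell\,(\mathrm E\tilde B)\big[\mathrm EF(e_\theta(x),e_\theta(x'))-e_\theta(x)\big]=\ell e_\theta(x)$$
by (3). By induction, every truncated output is unbiased. The truncated outputs are bounded in $L^2$ and almost surely equal the actual output from some depth on. The actual output is therefore unbiased and satisfies (9).

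*The score.* We now have $\mathrm E|\tilde e(x)|^2\le C\delta^2$. The argument for (8) shows that the CCP estimate is unbiased, with second moment at most $C$. The same holds for the derivative estimate, by (4). Their independence gives Result 1.

#### A.3.3 Results 2–4 (Cost, Equivalence and Efficiency)

Each $q_i$ is holomorphic and bounded by $C$ on a polydisk of radius $r_0=1/C$ around $\theta^*$. Let $Q^*=\mathrm Eq_i$. In the Taylor series of $n^{-1}\sum_{i\le n}s_i-\nabla Q^*$, a coefficient of degree $k$ has root mean square at most $Cr_0^{-k}n^{-1/2}$, after halving $r_0$ if necessary. For small $\delta$ we have $(1-2\delta/r_0)^{-\dim\theta}\le2$. Summing the series gives
$$\mathrm E\sup_{|\theta-\theta^*|\le2\delta}\Big|n^{-1}\sum_{i\le n}s_i(\theta)-\nabla Q^*(\theta)\Big|\le Cn^{-1/2}.\tag{10}$$
The same argument applies to Hessians.

We have $\nabla^2Q^*(\theta^*)=-\Omega$, and third derivatives are bounded by $C$. Hence $(2M)^{-1}I\preceq-\nabla^2Q^*\preceq CI$ on this neighborhood. With probability approaching one, $Q_N$ is strictly concave there and has an interior maximum. A Taylor expansion gives
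$$\hat\theta_{\mathrm{MLE}}=\theta^*+\Omega^{-1}\nabla Q_N(\theta^*)+O_p(C/N).\tag{11}$$
This step uses regularity but not determinacy.

Take $\gamma=1/C$. Then $\theta\mapsto\theta+\gamma\nabla Q^*(\theta)$ is a Euclidean contraction with modulus $\chi$, and it fixes $\theta^*$. On the event that the pilot is accurate, the projection onto $\Theta_0$ is nonexpansive and also fixes $\theta^*$.

At step $k$, the sampling error is bounded by the supremum in (10), which does not involve the pilot. The simulation error has conditional root mean square at most $Cn_k^{-1/2}$. Restricting expectations to that event,
$$\mathrm E|\hat\theta_{\bar k}-\theta^*|\le C\chi^{\bar k}+C\sum_k\chi^{\bar k-k}\big(N\chi^{\bar k-k}\big)^{-1/2}\le CN^{-1/2}.$$
Also $\sum_kn_k\le CN$, which proves Result 2.

Result 1 and a Taylor expansion now give $\tilde\Omega=\Omega+O_p(CN^{-1/2})$ and
$$\bar s=\nabla Q_N(\theta^*)-\Omega(\hat\theta_{\bar k}-\theta^*)+O_p\big(C[(NR)^{-1/2}+N^{-1}]\big).$$
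Substituting into Step 3 and comparing with (11) proves Result 3. The true scores are bounded, so the Lindeberg theorem gives Result 4. ∎

### A.4 Proof of Theorem 2

Constants may now depend arbitrarily on $M$. The bounds of Section A.3.1 and inequality (8) remain valid. By Lemma 1, fix $\tau$ with $\|K^\tau\|\le1/8$.

Define vector estimates recursively, starting from $\tilde e^{(0)}=0$. Let $\tilde e^{(n+1)}(x)$ be the average, over $m'$ independent pilot paths from $x$, of
$$\tilde W_\tau\,\tilde e^{(n)}(x_\tau)+\sum_{t<\tau}\tilde W_t\,c^{(n)}(x_t).\tag{12}$$
Here $\tilde W_t$ is the product of the factors $\tilde B\tilde\Gamma$ along the path, with a fresh $\tilde B$ at each date. Each $c^{(n)}(x_t)$ comes from a fresh run of Steps 1–3 that uses $\tilde e^{(n)}$ for its inner calls.

Let $\hat Ke(x)=\mathrm E[\tilde B\tilde\Gamma e(x')]$. Let $\bar c(e)$ be the mean of $c$ when the inner calls return $e$. By multilinearity, the means $\bar e^{(n)}=\mathrm E\tilde e^{(n)}$ satisfy
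$$\bar e^{(n+1)}=\mathcal T\bar e^{(n)},\qquad\mathcal Te=\hat K^\tau e+\sum_{t<\tau}\hat K^t\bar c(e),$$
as long as second moments stay small enough for (8).

Equation (3) gives $e_\theta=\hat Ke_\theta+\bar c(e_\theta)$, so $e_\theta$ is a fixed point of $\mathcal T$. We have $\|\hat K-K\|\le C\delta$, and $\bar c$ is $C\delta$-Lipschitz on $\{\|e\|\le2\|e_\theta\|\}$. For small $\delta$, $\mathcal T$ is thus $\tfrac12$-Lipschitz on that set, and
$$\|\bar e^{(n)}-e_\theta\|\le2^{-n}\|e_\theta\|.$$

To control second moments, fix $\sigma>0$ small enough for (8) and for the CCP series. If $\tilde e^{(n)}$ has root mean square at most $\sigma$, then (12) has root mean square at most $C$. So $\tilde e^{(n+1)}$ has root mean square at most $2\|e_\theta\|+C/\sqrt{m'}$. This is at most $\sigma$ when $\delta$ is small and $m'$ is a large constant, which closes the induction.

Take $n=\lceil\log_2N\rceil$. Each level multiplies the expected cost by a constant, so the cost is polynomial in $N$. The simulated score has bounded second moment and bias $O(1/N)$. A bias of this order is absorbed by the remainders in Section A.3.3. Algorithm 2 with $R=N$ therefore has the stated properties. ∎

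### A.5 Proof of Theorem 3

#### A.5.1 A root inside the unit circle

We first construct a fixed extension, with unchanged payoffs and future operator $\mathcal E'$, such that
$$(I-D-r\mathcal E')e=0\quad\text{for some complex }e\ne0\text{ and }|r|<1.\tag{13}$$
We also require that the polynomial $w\mapsto\det(I-D-w\mathcal E')$ not vanish identically.

If $\varrho_0>1$, no extension is needed. When some $I-D(x)$ is singular, take $r=0$; the polynomial is nonzero at $w=1$ by regularity. Otherwise let $1/r$ be an eigenvalue of $K$ outside the unit circle; the polynomial is nonzero at $w=0$.

In the remaining case, every $B(x)$ exists and $\varrho_1>1$. To each transition $(x,a,x')$ associate a matrix of order $d|\mathcal X|$. Its only nonzero block is in position $(x,x')$ and equals $P^\circ(a\mid x)f(x'\mid x,a)B(x)\Gamma(x,a,x')$. For a word $\mathbf w$ of transitions, let $A_{\mathbf w}$ be the product of these matrices. Then
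$$\sum_{|\mathbf w|=\tau}\|A_{\mathbf w}\|=\sum_x\mathrm E_x\|W_\tau\|,$$
which grows exponentially in $\tau$.

Choose a complex basis in which all these matrices are block upper triangular with irreducible diagonal blocks. Suppose the corresponding sums were bounded for every diagonal block. Each term in a block of a product contains a bounded number of off-diagonal factors, so the full sums would grow at most polynomially. Hence some diagonal block $A^\flat$ has unbounded sums.

Burnside's theorem says that the products of an irreducible family of complex matrices, together with the identity, span all matrices of that order. So there are finitely many words $\mathbf u$ with $\|Z\|\le C\sum_{\mathbf u}|\operatorname{tr}(ZA^\flat_{\mathbf u})|$ for all $Z$. It follows that $\sum_{|\mathbf w|=\tau}|\operatorname{tr}A^\flat_{\mathbf w}|$ is unbounded.

Fix $\tau$ for which this sum exceeds $2d|\mathcal X|$. Using the signs of either the real or the imaginary parts, choose $\epsilon(\mathbf w)=\pm1$ with $|\operatorname{tr}\sum\epsilon(\mathbf w)A^\flat_{\mathbf w}|>d|\mathcal X|$. Then $\sum\epsilon(\mathbf w)A_{\mathbf w}$ has an eigenvalue outside the unit circle. Let $\phi$ be an eigenvector for it.

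Add a state $z$ consisting of a sign $\varsigma$ and a list of fewer than $\tau$ state-action pairs. Each period's pair is appended to the list. When the list and the new state form a word $\mathbf w$ of length $\tau$, multiply $\varsigma$ by $\epsilon(\mathbf w)$ and empty the list. The function equal to $\varsigma\phi(x)$ on empty lists and zero elsewhere is an eigenvector of $(B\mathcal E')^\tau$ with the same eigenvalue. This gives (13), and the polynomial is nonzero at $w=0$.

In every case, write $\bar x=(x,z)$. If $e$ were constant across each player's actions, then $De=0$ and $\|e\|\le|r|\beta\|e\|$, which is impossible. After rescaling, we may assume that $\|e\|\le1$ and that some difference $e^j(\bar x_0,b)-e^j(\bar x_0,b')$ is real and positive.

#### A.5.2 Results 1 and 3 (The Games)

Choose $p\in(|r|,1)$ such that the polynomial has no zero of modulus $p$, and put $\rho=r/p$. We fix $p$ below. Constants may depend on it unless we say otherwise.

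Take a permutation $\pi$ of $\{1,\dots,n\}$ and signs $\xi(1),\dots,\xi(n)$. Add a state $y\in\{1,\dots,n\}$. With probability $p$, set $y'=\pi y$ and update $z$ as above. Otherwise a *reset* occurs, and $(z',y')$ is drawn uniformly. Define
$$h^j(\bar x,y,a)=-p\,\xi(y)\operatorname{Re}(\mathcal E'e)^j(\bar x,a^j).$$
When $\varrho_0>1$ there is no $z$, so this extension is exogenous. That proves Result 3.

Let $U$ denote composition with $\pi$, and let $\Pi$ average over $(z,y)$. At $\theta=0$,
$$I-\nabla_v\Phi=\mathcal L-(1-p)\mathcal E\Pi,\qquad\mathcal L=I-D-p\mathcal E'U.$$
The matrix $(I-D-pw\mathcal E')^{-1}$ has an absolutely convergent Laurent series on $|w|=1$. Substituting the isometry $U$ for $w$ bounds $\|\mathcal L^{-1}\|$ independently of $n$ and $\pi$.

Given $g$, put $e_1=\mathcal L^{-1}g$ and $e_2=(1-p)(I-D-\mathcal E)^{-1}\mathcal E\Pi e_1$. The function $e_2$ depends only on $x$, and on such functions the Jacobian is that of the original game. Thus $(I-\nabla_v\Phi)(e_1+e_2)=g$. This proves uniform regularity at $\theta=0$. By the first two paragraphs of Section A.3.1, it persists along the branch for small $\theta$.

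Define
$$\zeta(y)=\sum_{l\ge0}\rho^l\xi(\pi^{-1-l}y),\qquad\bar\xi=n^{-1}\sum_y\xi(y).$$
Then $U\zeta=\xi+\rho\zeta$, so (13) gives $\mathcal L(e\zeta)=-p\xi\,\mathcal E'e$. Also $\Pi(e\zeta)=O(|\bar\xi|)$. Hence
$$\partial_\theta v_\theta\big|_{\theta=0}=\operatorname{Re}(e\zeta)+O(|\bar\xi|).\tag{14}$$
The contribution of first-period observations at $\bar x_0$ shows that, at $\theta=0$,
$$\Omega\ge c_*\,n^{-1}\sum_y(\operatorname{Re}\zeta(y))^2-O(|\bar\xi|),$$
where $c_*>0$ does not depend on $p$.

Now draw $\pi$ and $\xi$ uniformly and independently. Then $\bar\xi\to0$ in probability. Backward orbits of fixed length from two uniform points consist of distinct points with probability approaching one. Computing the first two moments of the average above shows that it converges in probability to
$$\sum_l(\operatorname{Re}\rho^l)^2=\frac12\Big[\frac1{1-|\rho|^2}+\operatorname{Re}\frac1{1-\rho^2}\Big]\ge\frac1{2(1-|\rho|^2)}.$$

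Let $\mathcal G_n$ contain the games whose information at zero is at least $c_*/(3(1-|\rho|^2))$. Their probability tends to one. Put
$$\underline\Omega=\frac{c_*}{4(1-|\rho|^2)},\qquad\Delta=3L/\sqrt{\underline\Omega},\qquad\theta_N=\Delta/\sqrt N.$$
For large $N$, we have $\Omega\ge\underline\Omega$ at both parameter values. Together with (11), this proves Result 1.

#### A.5.3 Result 2 (Query Bound)

Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of the random game and the data under $0$ and $\theta_N$. Include the reset dates in the data. Call $(\pi,\xi)$, the reset dates and the paths of $y$ the *environment*. Its law is the same under both measures.

*Approximating the likelihood.* By (14), market $i$ has likelihood ratio
$$1+\theta_N\sum_t\operatorname{Re}\big(c_{it}\zeta(y_{it})\big)+O(\theta_N|\bar\xi|+\theta_N^2),$$
where
$$c_{it}=\sum_j\Big[e^j(\bar x_{it},a^j_{it})-\sum_bP^{\circ j}(b\mid x_{it})e^j(\bar x_{it},b)\Big].$$
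We have $|c_{it}|\le2J$. Under $\mathbb P_0$, $c_{it}$ has mean zero given the environment.

Call the initial value of $y$, and each value drawn at a reset, a *seed*. Fix an integer $H$. The *window* of a seed $u$ is $\{\pi^{-1}u,\dots,\pi^{-H}u\}$. Expand each $\zeta(y_{it})$ and divide $\sum_t\operatorname{Re}(c_{it}\zeta(y_{it}))$ into three parts:

- $s_i^o$ contains the lags back to the most recent seed, which are observed;
- $s_i^w$ contains the next $H$ lags, which lie in that seed's window;
- the remainder is $O(|\rho|^H)$.

We have $|s_i^o|\le2JT^2$, and $s_i^o=0$ if every transition is a reset. Thus $\mathrm E_0(s_i^o)^2\le C_0p$ with $C_0=4J^2T^5$. As $p\downarrow|r|$, the product $p(1-|\rho|^2)$ tends to zero. We can therefore fix $p$ so that
$$C_0\,p\,\Delta^2\le1/8.\tag{15}$$

Call a market *clean* if its windows contain no observed value of $y$ and meet no other market's windows. Seeds are independent and uniform, and a given point lies on a cycle of length at most $H+T$ with probability at most $(H+T)/n$. Since $N=o(n)$, each market is clean with probability approaching one.

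Let $\tilde{\mathbb P}$ have density
$$\prod_i\big(1+\theta_Ns_i^o+\theta_Ns_i^w1\{i\text{ clean}\}\big)$$
with respect to $\mathbb P_0$. Given the environment, both $\tilde{\mathbb P}$ and $\mathbb P_1$ are product probability measures. Subadditivity bounds their squared Hellinger distance by $C|\rho|^{2H}+o(1)$. Fix $H$ so that their total variation distance is eventually below $1/20$.

*Information in the queries.* For the analysis, reveal $\pi$, the data, and all signs outside the windows of clean markets. Each $s_i^w$ is linear in the signs in its own windows. Integrating out the unrevealed signs shows that this information has density $\prod_i(1+\theta_Ns_i^o)$ under $\tilde{\mathbb P}$.

Given this information, the sign vectors of different clean markets are independent under both measures, with likelihood ratios $1+O(\theta_N)$. When the estimator queries a point in a clean market's windows, *open* that market by revealing its whole sign vector. Up to independent randomization, the estimator's output is a function of what has been revealed.

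Apply the chain rule for Kullback–Leibler divergence, using $-\ln(1+w)\le-w+w^2$ for $|w|\le1/2$. On the revealed information,
$$\mathrm{KL}(\mathbb P_0\,\|\,\tilde{\mathbb P})\le C_0p\Delta^2+C\theta_N^2\,\mathrm E_0[\text{number of opened markets}].\tag{16}$$

*Few markets are opened.* The estimator itself does not see the extra information. Under $\mathbb P_0$, its data and queries can be generated from independent uniform seeds with at most $NT+Q$ evaluations of $\pi$. Follow each query with $H$ more forward evaluations. If a query falls in the window of a seed $u$, one of these evaluations returns $u$.

Each new evaluation of a uniform permutation returns a uniform unused value. So this event has probability at most $(NT+(H+1)Q)/n=o(1)$ for each seed. The expectation in (16) is therefore $o(N)$.

By (15), (16) and Pinsker's inequality, the laws of $\hat\theta$ under $\mathbb P_0$ and $\mathbb P_1$ are within $1/4+1/20+o(1)$ in total variation. Under one of them, $|\hat\theta-\theta^*|\ge\theta_N/2$ with probability at least $0.35-o(1)$. On $\mathcal G_n$ we have $\sqrt{N\Omega}\,\theta_N/2>L$. Since $\mathcal G_n$ has probability approaching one, (5) follows.

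#### A.5.4 Result 4 (Known Primitives)

We use the following result of Blum and Micali (1984), Yao (1982) and Goldreich and Levin (1989). Under the stated assumption, there are polynomial-time computable permutations $\pi$ of $\{0,1\}^{2k}$ and sign functions $\xi$ with this property. For fixed $H$ and uniform $u$, consider polynomially many independent copies of
$$\big(u,\ \xi(\pi^{-1}u),\dots,\xi(\pi^{-H}u)\big).$$
Polynomial-size circuits have vanishing advantage in distinguishing them from copies in which the signs are independent fair coins.

Use these $\pi$ and $\xi$ in the construction. The $H$ signs converge in law to fair coins, so $\bar\xi\to0$ and the information bound of Section A.5.2 holds.

Given $NT$ such tuples, a polynomial-size circuit can sample data with density $\prod_i(1+\theta_Ns_i^o+\theta_Ns_i^w)$, up to negligible error. It generates the paths of $y$ and then uses rejection sampling in each market. For large $H$, this law is eventually within $1/20$ of the true law under $\theta_N$, as before.

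If the tuples contain fair coins instead, the data have density $\prod_i(1+\theta_Ns_i^o)$. By (15) and Pinsker's inequality, that law is within $1/4$ of the law under $\theta=0$. For a polynomial-time estimator, the probabilities of $\{\hat\theta\ge\theta_N/2\}$ under the two parameters therefore differ by at most $0.3+o(1)$. This gives (5). ∎

### A.6 Proof of Corollary 1

At $\theta=0$, an extension leaves $B(x)$ and the law of $W_t$ unchanged. An exogenous extension replaces $K$ by its Kronecker product with a stochastic matrix, which leaves $\|K^t\|$ unchanged.

If $\varrho_1<1$, choose $\tau$ with $\max_x\mathrm E_x\|W_\tau\|\le1/4$. The series in the proof of Lemma 1 gives a determinacy constant, and hence a regularity constant, common to all extensions. So $\|v_\theta-v^\circ\|=O(|\theta|)$ uniformly. For small $\theta$, the bound on $W_\tau$ therefore holds with $1/2$ in place of $1/4$, and Theorem 1 applies with a common $M$.

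Take $R=\lceil\ln N\rceil$ and stop the algorithm after $N^2$ queries. By Markov's inequality, stopping changes its output with probability tending to zero. This proves scalability. If $\varrho_0<1$, the same argument with $\|K^\tau\|$, Theorem 2 and a larger polynomial cutoff proves exogenous scalability.

For the converses, let $Q(N)$ be any query bound and choose $n$ with $N+Q(N)=o(n)$. Theorem 3 with $L=2$ contradicts convergence to $\mathrm N(0,1)$. ∎
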